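# Jamming of the Gradient-Descent Weiszfeld Algorithm for Planes in 3D: a Threshold at q = 3/2 and an Isolated Failure at q = 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies when the gradient-descent Weiszfeld algorithm for the $L_q$-closest-point to $k>N$ affine subspaces of $\mathbb R^N$ can dispense with its special initialization. Call $q\in[1,2)$ *bad* if the algorithm misses the minimum for a set of subspaces and starting points of positive measure. For planes in $\mathbb R^3$, the bad exponents are exactly $1\le q\le 3/2$ and the isolated value $q=5/3$. For lines in $\mathbb R^2$ they are $1\le q\le3/2$, and for lines in $\mathbb R^3$ only $q=1$ is bad. The failures survive perturbation, and no iterate lands on a subspace. For hyperplanes in any dimension $N\ge2$ and $1<q<3/2$, almost every arrangement has an open set of failing starting points.

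**Keywords** $L_q$ Weiszfeld algorithm · affine subspaces · jamming · random initialization

## 1 Introduction / Literature Review

We construct examples that limit how far a convergence theorem of Aftab, Hartley and Trumpf [2] can be extended, and prove matching convergence results for lines and planes in dimensions two and three. The problem is to minimize

$$C_q(X)=\sum_{i=1}^k d(X,S_i)^q,\qquad 1\le q<2,$$

where the $S_i$ are affine subspaces of $\mathbb R^N$.

Two iterations are proposed in [2]. One solves a weighted least-squares problem at each step. The other, the *gradient-descent Weiszfeld algorithm* of [2, section 5], replaces the current point by a weighted average of its projections onto the subspaces. This paper concerns only the second.

Every point of every subspace is a fixed point of this iteration. Convergence to the minimum is proved in [2] from a start whose cost is below that of all these fixed points. Such a start is found by minimizing on each subspace in turn. We ask whether a random start would do instead. For $k>N$ generic subspaces the answer is as follows.

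| Subspaces | Exponents at which failure has positive probability |
|---|---|
| lines in $\mathbb R^3$ | $q=1$ |
| lines in $\mathbb R^2$ | $1\le q\le 3/2$ |
| planes in $\mathbb R^3$ | $1\le q\le 3/2$, and $q=5/3$ |

The probability is over both the subspaces and the start. The first and last rows are the two applications described in [2], triangulation and corner estimation.

**Weiszfeld algorithms.** When the $S_i$ are points, the algorithm [11] can fail only by landing exactly on one of them. See Kuhn [9] for $q=1$ and [1,10] for $1<q<2$. The set of starts that do so is studied in [5,6]. For convex sets and $q=1$, the iteration is that of Chi and Lange [7], who avoid its singularities by smoothing. The failure at $q=1$ is elementary and is included for completeness. The substance of this paper is the range $q>1$, where the cost is continuously differentiable.

**Jamming.** Convergence of a descent method to a non-stationary point through vanishing steps is known as jamming. Wolfe's classical example [13] is a constrained problem whose cost has a term homogeneous of degree $3/2$. Asl and Overton [3] give failures on nonsmooth costs that are stable under perturbation of the start. Here the problem is unconstrained, and the data may be perturbed as well. We know of no earlier determination of the exponents at which the present iteration jams.

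## 2 Gradient-descent Weiszfeld for Subspaces

Fix $1\le d<N<k$. An *arrangement* is a $k$-tuple of $d$-dimensional affine subspaces of $\mathbb R^N$. Arrangements form a manifold, so null sets are defined. Write

$$\alpha=q-1,\qquad \beta=2-q,\qquad f=C_q/q,\qquad g=\nabla f,\qquad \Sigma=\textstyle\bigcup_i S_i .$$

Let $P_i$ be the projection onto $S_i$ and $d_i$ the distance to it. Off $\Sigma$ the update is

$$W(X)=\frac{\sum_i w_iP_i(X)}{\sum_i w_i}=X-hg,\qquad w_i=d_i^{-\beta},\qquad h=\frac1{\sum_i w_i}. \tag{1}$$

On $\Sigma$ we set $W(X)=X$, as in [2]. The iterates are $X^{t+1}=W(X^t)$. A superscript $+$ denotes a value at $W(X)$, and a subscript $t$ a value at $X^t$.

A start *fails* if its iterates do not converge to a minimizer. The exponent $q\in[1,2)$ is *bad* if the failing pairs (arrangement, start) have positive measure.

**Theorem 1** *For every $k>N$, the set of bad exponents is*

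1. *$\{1\}$, if $1\le d<N/2$;*
2. *$[1,3/2]$, if $N=2$ and $d=1$;*
3. *$[1,3/2]\cup\{5/3\}$, if $N=3$ and $d=2$.*

**Theorem 2** *Consider $k>N$ hyperplanes in $\mathbb R^N$, $N\ge2$.*

1. *Let $1\le q\le3/2$, or let $q=5/3$ and $N\ge3$. There is a non-empty open set of failing pairs for which no iterate lies in $\Sigma$. If $k\ge N+3$, the $L_2$-closest-point is such a failing start for a non-empty open set of arrangements.*
2. *If $1<q<3/2$, almost every arrangement has a non-empty open set of failing starts.*

The examples are given in section 3 and the convergence proofs in section 4.

### 2.1 The limit of the iterates

**Lemma 1** *The iterates always converge to some point $X^*$. Suppose that $q>1$, that they avoid $\Sigma$, and that $G=g(X^*)\neq0$. Then $\tau_t=\sum_{j\ge t}h_j$ is finite and*

$$X^t-X^*=\tau_t\,(G+o(1)). \tag{2}$$

*For some $i$, we have $d_i(X^t)\le(k\tau_t)^{1/\beta}$ for infinitely many $t$. For this $i$, the point $X^*$ lies on $S_i$ and $G$ is parallel to $S_i$.*

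*Proof.* The first step is the usual Fejér argument; see [4] for points. An orbit meeting $\Sigma$ is eventually constant. Off $\Sigma$, the bound $d_i(Y)\le\|Y-P_i(X)\|$ and concavity of $x^{q/2}$ give

$$f(Y)\le f(X)+g\cdot(Y-X)+\|Y-X\|^2/(2h).$$

Thus $f(X^+)\le f(X)-h\|g\|^2/2$. With convexity this yields

$$\|X^+-Y\|^2\le\|X-Y\|^2-2h\,(f(X^+)-f(Y)).$$

A minimizer exists, since $f$ is coercive modulo the directions common to all $S_i$. Taking $Y$ to be one shows that the orbit is bounded, and that $\sum h_t<\infty$ unless $f(X^t)\to\min f$. Taking $Y$ to be a cluster point shows convergence.

Summing (1) gives (2). Finally, $\min_i d_i(X^t)^\beta\le kh_t\le k\tau_t$. Since $1/\beta>1$, the last assertion follows from (2). □

### 2.2 The update near a hyperplane

Let $q>1$ and let the subspaces be hyperplanes, with unit normals $n_i$. Take as origin a point of $S_1$ lying on no other hyperplane. Write $X=(s,r)$, where $s\in S_1$ and $r$ is the signed distance to $S_1$.

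Let $f_0=\sum_{i\ge2}d_i^q/q$ and $w_0=\sum_{i\ge2}w_i$. Both are analytic near the origin, and (1) becomes

$$s^+=s+hV,\qquad r^+=h\Phi,\qquad h=\frac{|r|^\beta}{1+w_0|r|^\beta}, \tag{3}$$

where $V=-\nabla_sf_0$ and $\Phi=w_0r-\partial_rf_0$. On $S_1$ define

$$v=V(\cdot,0),\quad \varphi=\Phi(\cdot,0),\quad \kappa=D\varphi\,v,\quad a=D\kappa\,v,\quad c=D^2\varphi(v,v).$$

Then $a-c=D\varphi\,Dv\,v$, and Taylor's formula gives

$$\begin{aligned}\varphi^+&=\varphi+\kappa h+\tfrac12ch^2+O(h^3+h|r|),\\ \kappa^+&=\kappa+ah+O(h^2+h|r|).\end{aligned} \tag{4}$$

A point lying on $S_1$ alone is a *tangency* if $\varphi=0$ there, that is, if $g$ is parallel to $S_1$. It is *simple* if $\kappa\ne0$ and *double* otherwise. A double tangency is *regular* if $a\ne0$, $c\ne a$ and $c\ne2a$. At a regular double tangency, $D\varphi$ and $D\kappa$ are independent, since $D\varphi\neq0$, $D\varphi\,v=0$ and $D\kappa\,v\ne0$.

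**Lemma 2** *Near the origin, for $r\neq0$,*

$$\det DW=\beta\frac hr(1+O(h))\,J,\qquad J=\varphi-\kappa h+(a-c)h^2+O(h^3+|r|).$$

*Proof.* We have $\partial_rh=\beta(h/r)(1+O(h))$ and $\nabla_sh=O(h^2)$. Divide the last column of $DW$ by $\partial_rh$, and use it to remove the terms containing $\nabla_sh$ from the other columns. The resulting matrix is

$$\begin{pmatrix}I+hDv& v\\ hD\varphi&\varphi\end{pmatrix}+O(r).$$

Its determinant is $\det(I+hDv)\,\big(\varphi-hD\varphi(I+hDv)^{-1}v\big)+O(r)$. Expand the inverse. □

**Coordinates on arrangements.** A hyperplane $n_j\cdot X+t_j=0$ with $t_j>0$ is determined by the vector $F_j=t_j^\alpha n_j\in\mathbb R^N\setminus\{0\}$. The gradient and Hessian of $f_0$ at the origin are

$$G=\sum_{j\ge2}F_j,\qquad H=\alpha\sum_{j\ge2}\|F_j\|^{-\gamma}F_jF_j^{\mathsf T},\qquad\gamma=1+1/\alpha .$$

The origin is a tangency when $n_1\cdot G=0$. In that case $v=-G$ and

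$$\kappa=n_1\cdot HG,\qquad a-c=-n_1\cdot H^2G,\qquad c=\alpha\beta\sum_{j\ge2}\ell_j^2\,n_1\cdot F_j, \tag{5}$$

where $\ell_j=n_j\cdot G/t_j$. Linear dependence of $G$ and $HG$ is an analytic condition on the $F_j$. It does not hold identically, as one sees by taking the normals along two coordinate axes.

## 3 Jamming

A *trap* is a non-empty open set $U$, disjoint from $\Sigma$, such that $W(U)\subset U$ and the closure of $U$ contains no minimizer. Every start in a trap fails. In this section a subscript $*$ marks a value at the origin.

### 3.1 The case $q=1$

Here $d$ is arbitrary. Choose $S_2,\dots,S_k$ away from the origin so that $G=\nabla f_0(0)$, a sum of $k-1\ge2$ unit vectors, satisfies $0<\|G\|<1$. Choose $S_1$ through the origin, neither parallel nor orthogonal to $G$.

The normal component of $X$ obeys the vector form of (3), with $h\le d_1$. Hence, near the origin and off $S_1$, we have $0<d_1^+\le\theta d_1$ for some $\theta<1$, and $\|X^+-X\|\le kd_1$. For small $\delta$ the set

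$$U=\{X\notin S_1:\ \|X\|+kd_1/(1-\theta)<\delta\}$$

is therefore invariant. It is a trap, because near the origin $f$ has a non-zero derivative in a direction parallel to $S_1$.

### 3.2 The case $1<q\le3/2$

**Lemma 3** *There is a trap near every simple tangency if $1<q<3/2$. The same holds for $q=3/2$ if $|\kappa_*|<4/27$.*

*Proof.* Put $\sigma=-\varphi/\kappa_*$. Let $L\ge1$ exceed twice the supremum of $\|V\|$ near the origin, and set

$$U=\{\sigma>0,\quad 0<|r|^\beta<\sigma/3,\quad \|s\|+L\sigma<\delta\}.$$

This set is non-empty since $D\varphi\ne0$. As $\delta\to0$ we have $r=o(\sigma)$ uniformly on $U$, so (3) and (4) give

$$\sigma^+=\sigma-h(1+o(1)),\qquad r^+=-h\sigma(\kappa_*+o(1)).$$

Thus $r^+\ne0$, and $\|s\|+L\sigma$ does not increase. Since $h<\sigma/3$, we have $\sigma^+>0$ and

$$\frac{|r^+|^\beta}{\sigma^+}\le\Big(\frac32+o(1)\Big)\Big(\frac{|\kappa_*|}3\Big)^\beta\sigma^{2\beta-1}.$$

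Under either hypothesis this is below $1/3$ for small $\delta$. Finally, $g(0)\neq0$ because $\kappa_*\ne0$. □

Such tangencies exist for all $k>N\ge2$. If $S_2=\dots=S_k$ miss the origin, then $G$ is an eigenvector of $H$. Perturb them so that $G$ and $HG$ become independent, and choose $n_1\perp G$ with $n_1\cdot HG\ne0$. By (5), $|\kappa_*|$ is non-zero and as small as we wish.

### 3.3 The case $q=5/3$

The exponent $5/3$ comes from a scaling. At distance $\sigma$ upstream of a double tangency, $\varphi$ has order $\sigma^2$, so $h^+$ has order $(h\sigma^2)^\beta$. Steps proportional to $\sigma$ reproduce themselves when $3\beta=1$. We show that this self-similar motion can be stable.

**Lemma 4** *Let $q=5/3$ and $0<c_0<4$. There is a trap near any double tangency at which $a_*>0$ and $(a_*,c_*)$ is sufficiently close to $(0,c_0)$.*

*Proof.* Consider the planar map

$$T(u,p)=\left(\frac{|up|^{1/3}}{1-u},\ \frac{p-a_*u+c_*u^2/2}{(1-u)^2}\right).$$

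A point with $0<u<1$ is fixed if

$$p=-u^2(1-u)^3,\qquad a_*=\tfrac12c_*u-u^2(1-u)^3(2-u).$$

For small $a_*>0$, the implicit function theorem gives a solution $u=2a_*/c_*+O(a_*^2)$. In the coordinates $(\log u,\log|p|)$, the derivative of $T$ at this point is

$$\begin{pmatrix}\frac13+\frac u{1-u}&\frac13\\[4pt] \frac{u(c_*u-a_*)}{p(1-u)^2}+\frac{2u}{1-u}&\frac1{(1-u)^2}\end{pmatrix}\longrightarrow\begin{pmatrix}\frac13&\frac13\\[2pt]-\frac{c_0}2&1\end{pmatrix}$$

as $(a_*,c_*)\to(0,c_0)$. The limit has eigenvalues $\frac23\pm\sqrt{\frac19-\frac{c_0}6}$, which lie inside the unit circle for $0<c_0<4$. So the fixed point is attracting. Fix $a_*,c_*$, and choose a closed elliptical disc $E\subset(0,1)\times(-\infty,0)$ about the fixed point with $T(E)\subset\operatorname{int}E$.

Now put

$$\sigma=-\kappa/a_*,\qquad u=|r|^{1/3}/\sigma,\qquad p=\varphi/\sigma^2,$$

and, with $L$ as before,

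$$U=\{\sigma>0,\quad (u,p)\in\operatorname{int}E,\quad\|s\|+L\sigma<\delta\}.$$

The tangency is regular, so $(\varphi,\kappa)$ is a submersion at the origin and $U$ is non-empty. On $U$ we have $r=O(\sigma^3)$ and $h=u\sigma(1+O(\delta))$. Equations (3) and (4) give

$$\begin{aligned}\sigma^+&=\sigma\,(1-u+O(\delta)),\\ \varphi^+&=\sigma^2\,(p-a_*u+c_*u^2/2+O(\delta)),\\ r^+&=\sigma^3\,(up+O(\delta)).\end{aligned}$$

Hence $(u^+,p^+)=T(u,p)+O(\delta)$, which lies in $\operatorname{int}E$ for small $\delta$. Also $\sigma^+>0$, and $\|s\|+L\sigma$ does not increase. Finally, $g(0)\ne0$ because $a_*\ne0$. □

**A family of planes.** It remains to realize these values of $a$ and $c$. We allow any $1<q<2$ for the moment, since the computation is needed again in section 5. In $\mathbb R^3$ take

- a plane $A$ with $n_A=(\cos\epsilon,0,\sin\epsilon)$ and $t_A=1$;
- a plane $B$ with $n_B=(1,0,0)$ and $t_B=8$;
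- $k-3$ copies of a plane $C$ with $n_C=(0,1,0)$ and $(k-3)t_C^{-\beta}=\omega$.

Let $F_C$ denote the sum over the copies. At $\epsilon=0$,

$$\ell_A=1+8^\alpha,\quad \ell_B=\ell_A/8,\quad\ell_C=\omega,\quad H=\alpha\operatorname{diag}(\Omega,\omega,0),$$

where $\Omega=1+8^{-\beta}$. Let $\omega>0$ range over a compact interval avoiding $\Omega$ and these values of $\ell_A,\ell_B$. For small $\epsilon>0$ define

$$S_1=\operatorname{span}(G,HG).$$

By (5) the origin is a double tangency. As $\epsilon\to0$, $S_1$ tends to the plane $x_3=0$.

The numbers $y_j=n_1\cdot F_j$, for $j=A,B,C$, tend to zero with $\epsilon$. They are not all zero, since the $F_j$ span $\mathbb R^3$. As $HG=\alpha\sum\ell_jF_j$, they satisfy $\sum y_j=\sum\ell_jy_j=0$. Therefore

$$y_j=\frac{\lambda}{\prod_{i\ne j}(\ell_j-\ell_i)},\qquad\lambda\ne0,\qquad\lambda\to0 .$$

From (5), $c=\alpha\beta\lambda$ and $a-c=-\alpha\sum_j(n_j\cdot HG/t_j)\,y_j$. At $\epsilon=0$, the coefficient $n_j\cdot HG/t_j$ equals $\alpha\Omega\ell_j$ for $j=A,B$, and $\alpha\omega^2$ for $j=C$. Thus, uniformly in $\omega$,

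$$c\to0,\qquad\frac ac\to Q(\omega)=1-\frac\alpha\beta\,\frac{\omega(\omega-\Omega)}{(\omega-\ell_A)(\omega-\ell_B)}. \tag{6}$$

For $q=5/3$ we have $\ell_A=5$, $\ell_B=5/8$ and $\Omega=3/2$, so

$$Q(3/4)=-19/17,\qquad Q(1)=1/3.$$

Fix a small $\epsilon$ and orient $n_1$ so that $0<c<4$ for $3/4\le\omega\le1$. Then $a$ is negative at the left end of this interval and positive at the right end. Lemma 4 applies for $\omega$ slightly above the largest zero of $a$. In particular, four planes suffice.

For $N>3$, take such an example with $k-N+3$ planes and multiply each plane by $\mathbb R^{N-3}$. Add the hyperplanes $x_j=1$ for $4\le j\le N$. This leaves $\varphi,\kappa,a,c$ unchanged.

### 3.4 Perturbation and the $L_2$ start

The invariance proofs in lemmas 3 and 4 use only two kinds of information. The first is local bounds on $w_0$, and on $\nabla f_0$ with its first three derivatives. The second is that $\kappa-\kappa_*$, or $a-a_*$ and $c-c_*$, are $O(\delta)$ for $\|s\|<\delta$.

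Choose $\delta$ allowing some slack in these constants. The bounds, and the condition $g\neq0$, then survive every sufficiently small change of $w_0$ in $C^0$ and of $\nabla f_0$ in $C^3$. The same strict inequalities, in the perturbed $\varphi$ and $\kappa$, define a trap, and it still contains a given point $X^0$ of the old one. The argument of section 3.1 is stable in the same way. A small displacement of $S_1$ is absorbed by a rigid motion. This gives the open sets of failing pairs.

Next let $k\ge N+3$. Take $X^0$ in one of these traps for $k-2$ hyperplanes, whose normals we may assume span $\mathbb R^N$. Write $\sum_i(X^0-P_i(X^0))=\lambda e$ with $\|e\|=1$, and put $y=e\cdot(X-X^0)$. Add the two hyperplanes $y=-R$ and $y=R+\lambda$. Then $X^0$ is the unique $L_2$-closest-point.

The new pair adds $\big((R+y)^\alpha-(R+\lambda-y)^\alpha\big)e$ to $\nabla f_0$ and $O(R^{-\beta})$ to $w_0$. These changes tend to zero in the required sense as $R\to\infty$. So $X^0$ still lies in a trap that survives perturbation. The $L_2$-closest-point depends continuously on the arrangement, and Theorem 2(1) follows.

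## 4 Convergence

From now on $q>1$. The following lemma, proved in section 5, describes the points allowed as limits by lemma 1. The zero vector counts as parallel to every subspace.

**Lemma 5** *Almost every arrangement has the following properties. In (a)–(c), $X$ denotes a point of some $S_i$ at which $g$ is parallel to $S_i$.*

*(a) If $d<N/2$, there is no such point.*

*(b) If $N=2$, every such point is a simple tangency.*

*(c) If $N=3$ and $d=2$, every such point is a simple tangency, or is a regular double tangency, or lies on exactly one other plane $S_j$. In the last case $n_j\cdot g(X)\ne0$ and $n_i\cdot n_j\ne0$.*

*(d) If $d=N-1$, there is at least one simple tangency.*

Part (d) and lemma 3 prove Theorem 2(2).

Section 3 showed that the exponents listed in Theorem 1 are bad. For the converse, fix an arrangement of one of the three types in that theorem, satisfying lemma 5 and not contained in a hyperplane. Almost every arrangement qualifies. We show that its failing starts form a null set when $q$ is not listed.

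### 4.1 Null sets of starting points

**Lemma 6** *The starts whose orbits meet a given null set form a null set.*

*Proof.* It suffices to show that $\det DW\neq0$ almost everywhere, for then preimages of null sets are null. Since $W$ is analytic off $\Sigma$, one non-singular point in each component of $\mathbb R^N\setminus\Sigma$ is enough.

For hyperplanes, each component borders an open piece of some $S_i$. By lemma 5, $\varphi$ does not vanish identically there. Apply lemma 2 near a point where $\varphi\ne0$.

For $d<N/2$, the complement of $\Sigma$ is connected, and by lemma 5(a) it contains the minimizer. At that point

$$DW=I-h\nabla^2f=h\sum_iw_i\,(A_i+\beta e_ie_i^{\mathsf T}),$$

where $A_i$ projects onto the directions of $S_i$ and $e_i=(X-P_i(X))/d_i$. A null vector of this matrix would be normal to a hyperplane containing every $S_i$. □

In particular, almost every orbit avoids $\Sigma$. We consider only such orbits below.

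**Lemma 7** *Let $\rho:\mathbb R^N\to(0,\infty]$ be Borel and locally integrable, and put $\Lambda=(\rho\circ W)\,|\det DW|/\rho$. The starts for which $\rho(X^t)$ is eventually finite and $\Lambda(X^t)\to\infty$ form a null set.*

*Proof.* The map $W$ is definable in the real exponential field, which is o-minimal [12]. The fibres of a definable map have a uniformly bounded number of connected components [8, chapter 3]. So there is a $\nu$ such that every point has at most $\nu$ non-singular preimages.

Given a ball, let $Z$ be the set of points whose whole orbit stays in the ball, avoids $\Sigma$, and satisfies $\rho<\infty$ and $\Lambda\ge2\nu$. Then $W(Z)\subset Z$, and change of variables gives

$$2\nu\int_Z\rho\ \le\ \int_Z(\rho\circ W)\,|\det DW|\ \le\ \nu\int_Z\rho\ <\ \infty.$$

Thus $Z$ is null. Each orbit in question is bounded, so it enters one of countably many such sets. Apply lemma 6. □

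### 4.2 The possible limits

Lemmas 1, 5(a) and 6 complete the proof of Theorem 1(1). We turn to hyperplanes with $N\le3$ and $q>3/2$, so that $\beta<1/2$.

**Lemma 8** *A failing orbit that avoids $\Sigma$ converges to a regular double tangency.*

*Proof.* Let $S_1$ be the hyperplane given by lemma 1, and $r_t$ the signed distance to it. Then $r_t=o(\tau_t)$ by (2). We exclude the other two possibilities in lemma 5.

At a simple tangency, (2) gives $\Phi_t=-\tau_t(\kappa+o(1))$. Since $\tau_t\ge h_t$, equation (3) bounds $|r_{t+1}|$ below by a positive multiple of $|r_t|^{2\beta}$. As $2\beta<1$, this contradicts $r_t\to0$.

Suppose instead that the limit lies also on $S_2$, with $n_2\cdot G\ne0$ and $n_1\cdot n_2\neq0$. The term of $S_2$ contributes $(C+o(1))\tau_t^\alpha$ to $n_1\cdot g(X^t)$, with $C\ne0$. The term of $S_1$ contributes $o(\tau_t^\alpha)$, and the remaining terms together contribute $O(\tau_t)$. For large $t$, therefore,

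$$|r_t|=\Big|\sum_{j\ge t}h_j\,n_1\cdot g(X^j)\Big|\ge\frac{|C|}2\sum_{j\ge t}h_j\tau_j^\alpha\ge\frac{|C|}{2q}\,\tau_t^{q}.$$

Since $q<1/\beta$, this contradicts lemma 1. □

This proves Theorem 1(2), by lemma 5(b).

For $N=3$, regular double tangencies are isolated and hence countable. It suffices to treat the orbits converging to one of them, which we take as origin. Let $a,c$ now denote the values there, and orient $n_1$ so that $a>0$. Put $u_t=h_t/\tau_t\in(0,1)$.

We have $|r_t|\sim h_t^{1/\beta}=o(h_t^2)$, and $\kappa_t=-\tau_t(a+o(1))$ by (2). Equations (3), (4) and lemma 2 become

$$r_{t+1}=h_t\,(\varphi_t+O(r_t)), \tag{7}$$

$$\varphi_{t+1}=\varphi_t-h_t\tau_t\,\big(a-\tfrac12cu_t+o(1)\big), \tag{8}$$

$$J_t=\varphi_t+h_t\tau_t\,\big(a+(a-c)u_t+o(1)\big). \tag{9}$$

### 4.3 The case $5/3<q<2$

Here $1/\beta>3$. We show that $|J_t|/(h_t\tau_t)$ is eventually bounded away from zero. Lemma 2 then bounds $|\det DW(X^t)|$ below by a positive multiple of $h_t^{3-1/\beta}$, which tends to infinity. Lemma 7 with $\rho=1$ finishes the proof.

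Fix $\eta>0$ with $\eta(a+|c|)\le a/4$. Call step $t$ *short* if $u_t\le\eta$, and *long* otherwise. All indices below are large. By (8) and (7),

$$\varphi_{t+1}\le\varphi_t-\tfrac12ah_t\tau_t\quad\text{for short steps}, \tag{10}$$

$$\varphi_t=O(\tau_t^{1/\beta-1})=o(\tau_t^2)\quad\text{for long steps}. \tag{11}$$

For (11) we used $|r_t|,|r_{t+1}|=O(\tau_t^{1/\beta})$.

**Short steps.** We claim that $\varphi_t>0$ at every short step. Suppose that $\varphi_t\le0$. Since $\varphi_j\to0$, (10) shows that a long step must follow. Let $l$ be the first. Then

$$|\varphi_l|\ge|\varphi_{l-1}|+\tfrac12ah_{l-1}\tau_{l-1}.$$

Hence $h_{l-1}=O(|\varphi_l|/\tau_l)$ and $|\varphi_{l-1}|+|r_{l-1}|=O(|\varphi_l|)$. By (7) and (11),

$$r_l=O(\varphi_l^2/\tau_l)=O(\tau_l^{2/\beta-3})=o(\tau_l^{1/\beta}).$$

This contradicts $h_l>\eta\tau_l$ and proves the claim. Now (9) gives $J_t\ge ah_t\tau_t/2$.

**Long steps.** Suppose there are infinitely many. At each of them $\varphi_{t+1}\ge-o(\tau_t^2)$, by the claim if the next step is short and by (11) if it is long. So (8) and (11) give $cu_t\ge2a-o(1)$. Since $u_t<1$ and $c\ne2a$, it follows that $c>2a$. By (9),

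$$\frac{J_t}{h_t\tau_t}=a-(c-a)u_t+o(1)\le-\frac{a(c-2a)}c+o(1).$$

This is bounded away from zero, as required.

### 4.4 The case $3/2<q<5/3$

Here $1/3<\beta<1/2$. Summing (8) gives $\varphi_t=O(\tau_t^2)$, so $h_{t+1}=O(\tau_t^{3\beta})$ by (7). Therefore

$$u_{t+1}(1-u_t)=h_{t+1}/\tau_t\to0.$$

If $u_t\le1/2$ for arbitrarily large $t$, induction gives $u_t\to0$. Otherwise $u_t\to1$. We call these orbits *slow* and *fast* respectively.

**Fast orbits.** We have $\tau_{t+1}=o(\tau_t)$. Since $c\neq2a$, equations (8) and (9) give

$$\varphi_t\sim(a-c/2)\tau_t^2,\qquad J_t\sim3\varphi_t.$$

By (7) and lemma 2, $|\det DW(X^t)|\sim3\beta\,|r_{t+1}/r_t|$.

Take $\rho=|r|^{-2/3}\|s\|^{-1}$, which is locally integrable on $\mathbb R^3$. Since $|r_t|\sim\tau_t^{1/\beta}$ and $\|s_t\|\sim\|G\|\tau_t$,

$$\Lambda(X^t)\sim3\beta\,(\tau_{t+1}/\tau_t)^{1/(3\beta)-1}\to\infty .$$

By lemma 7, the starts of fast orbits form a null set.

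**Slow orbits.** We use an invariant cone, as in the standard proof of the stable manifold theorem. Choose smooth coordinates $(\sigma,z)$ on $S_1$, centred at the origin, in which $v=-\partial/\partial\sigma$. For some constant $b$,

$$\varphi=bz+\tfrac12a\sigma^2+O(|\sigma|^3+|\sigma z|+z^2).$$

Moreover $(\sigma^+,z^+)=(\sigma-h,z)$, up to smooth multiples of $h^2$ and $hr$.

On a slow orbit, summation gives $\sigma_t\sim\tau_t$ and $z_t=O(\sum_{j\ge t}h_j^2)=o(\tau_t^2)$. Hence $r_{t+1}=|r_t|^\beta\sigma_t^2(a/2+o(1))>0$. Introduce the coordinates

$$m=\log(r/\sigma^{2/\alpha}),\qquad\xi=\log\sigma,\qquad\zeta=z/\sigma^2.$$

Then $\zeta_t\to0$ and $m_{t+1}=\beta m_t+\log(a/2)+o(1)$, so $m_t\to m_\infty=\alpha^{-1}\log(a/2)$. For any $\eta>0$, the orbit eventually stays in the convex box

$$\mathcal B=\{|m-m_\infty|<\eta,\quad\xi<\log\eta,\quad|\zeta|<\eta\}.$$

Put $\mu=r^\beta/\sigma=\exp(\beta m+\theta\xi)$, where $\theta=2\beta/\alpha-1\in(0,1)$. On $\mathcal B$ we have $\sigma=O(\mu)$ and $r=O(\sigma^3)$, and $\mu$ is uniformly small when $\eta$ is small.

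Write $O_1(M)$ for a function that is $O(M)$ together with its first derivatives in $(m,\xi,\zeta)$. The Taylor remainders above are sums of monomials in $\sigma,z,r,h$ with smooth coefficients, and $h=\mu\sigma(1+O_1(\sigma))$. Thus

$$\sigma^+=\sigma\big(1-\mu+O_1(\mu^2)\big),\qquad z^+=z+O_1(\mu^2\sigma^2),\qquad r^+=r^\beta\sigma^2\big(a/2+b\zeta+O_1(\mu)\big).$$

Equivalently,

$$\begin{aligned}m^+&=\beta m+\log(a/2+b\zeta)+O_1(\mu),\\ \xi^+&=\xi-\mu+O_1(\mu^2),\\ \zeta^+&=(1+2\mu)\zeta+O_1(\mu^2).\end{aligned}$$

Fix $K$ with $\beta K+4|b|/a+1\le K$. Take two points of $\mathcal B$ whose differences satisfy

$$|\Delta m|,\ |\Delta\xi|\le K|\Delta\zeta|. \tag{12}$$

Let $\bar\mu$ be the mean of $\mu$ on the segment joining them. Integrating the derivative of the update along this segment gives, uniformly as $\eta\to0$,

$$\begin{aligned}|\Delta m^+|&\le(\beta K+4|b|/a+o(1))\,|\Delta\zeta|,\\ |\Delta\xi^+|&\le K\big(1+(\beta+\theta+o(1))\bar\mu\big)|\Delta\zeta|,\\ |\Delta\zeta^+|&\ge\big(1+(2-o(1))\bar\mu\big)|\Delta\zeta|.\end{aligned}$$

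Since $\beta+\theta<3/2$, for small $\eta$ condition (12) is preserved and $|\Delta\zeta|$ does not decrease.

Let $Z$ be the Borel set of points whose orbits stay in $\mathcal B$ with $\zeta_t\to0$. Two points of $Z$ with the same $(m,\xi)$ satisfy (12), and their $\Delta\zeta$ tends to zero. They must therefore coincide. By Fubini's theorem $Z$ is null. Every slow orbit enters $Z$, so lemma 6 applies.

This completes the proof of Theorem 1. □

## 5 Generic arrangements

We now give the deferred proof of lemma 5. Say that a set has codimension at least $j$ if it lies in a countable union of submanifolds of codimension at least $j$. The zero set of a non-zero analytic function on a connected manifold has codimension at least one.

The properties in lemma 5 are preserved by translation. So, to exclude a kind of point for almost every arrangement, it is enough to show that its occurrence *at the origin* has codimension greater than $N$.

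**Part (a).** Two subspaces pass through the origin in codimension $2(N-d)>N$. If only $S_1$ does, this imposes $N-d$ conditions. Vanishing of the component of $g(0)$ normal to $S_1$ imposes $N-d$ more, since rotating and dilating $S_2$ varies its contribution to $g(0)$ freely.

**Part (b).** Consider hyperplanes in any dimension. We may assume that any $N$ normals are independent and that no two are orthogonal. Suppose that exactly $j$ hyperplanes, including $S_1$, contain the origin. This has codimension $j$. If $j\le N$, some hyperplane misses the origin, so $G=g(0)$ varies freely and $n_1\cdot G=0$ is a further condition.

For $j=1$, a double tangency arises in one of three ways.

1. The vectors $G$ and $HG$ are independent, which imposes two conditions on $n_1$.
2. They are dependent and $G\ne0$. This is at least one condition on the $F_j$, and one on $n_1$.
3. We have $G=0$, which is $N$ conditions.

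Hence the following event has codimension at least 3:

$$0\in S_1,\quad n_1\cdot g(0)=0,\quad\text{and the origin is not a simple tangency}. \tag{13}$$

For $N=2$ this proves (b).

**Part (c).** We need codimension 4. The count above supplies it for $j\ge3$, for $j=2$ with $n_2\cdot G=0$ as well, and for case 3.

In case 1 we have $n_1=\pm(G\times HG)/\|G\times HG\|$. Choose the positive sign. By (5), the products of $a$ and $c$ with $\|G\times HG\|$ are analytic on the connected space of all $(F_2,\dots,F_k)$. Their ratio is not constant, by (6). So each of $a=0$, $c=a$ and $c=2a$ is a fourth condition.

In case 2 we show that the dependence of $G$ and $HG$ has codimension at least 2. This is clear near points where $G\times HG$ has rank 2 under variations of the $F_j$ that fix their sum $G$.

At any other point there is a unit vector $e\perp G$ for which

$$e\cdot HG=\alpha\sum_j\chi(F_j),\qquad\chi(F)=\|F\|^{-\gamma}(F\cdot e)(F\cdot G),$$

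is stationary under these variations. Then $\nabla\chi(F_j)=Y$ is independent of $j$. Euler's identity gives $Y\cdot G=(2-\gamma)\sum_j\chi(F_j)=0$. Computing $G\cdot\nabla\chi(F_j)$, we find

$$(F_j\cdot e)\,\big(\|G\|^2-\gamma(n_j\cdot G)^2\big)=0\qquad\text{for all } j\ge2.$$

The numbers $F_j\cdot e$ sum to zero, and they are not all zero because the $F_j$ span $\mathbb R^3$. So the second factor vanishes for at least two indices. Since $k-1\ge3$, these two vectors $F_j$ and $G$ are independent coordinates. This again gives codimension 2, and proves (c).

**Part (d).** Let $e$ be the projection of the first coordinate vector onto the directions of $S_1$, and let $\psi(x)=\operatorname{sign}(x)|x|^\alpha$. Along any line $X+\lambda e$ in $S_1$,

$$n_1\cdot g=\psi(\lambda)(C+o(1))\quad\text{as }|\lambda|\to\infty,\qquad C=\sum_{j\ge2}(n_1\cdot n_j)\,\psi(n_j\cdot e).$$

For almost every arrangement $e\ne0$ and $C\ne0$, since $C$ is analytic and non-constant in $n_2$ on each hemisphere $\pm n_2\cdot e>0$. Every such line therefore contains a zero of $n_1\cdot g$.

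By (13), zeros other than simple tangencies have codimension at least 2 among pairs (arrangement, point of $S_1$). The space of pairs (arrangement, line in $S_1$ parallel to $e$) has one dimension fewer, so the image of these zeros in it is null. Thus, for almost every arrangement, almost every such line contains a simple tangency. □

## 6 Conclusion

For more than three generic planes in $\mathbb R^3$, the initialization of the gradient-descent Weiszfeld algorithm can always be replaced by a random start, with probability one, exactly when $3/2<q<2$ and $q\ne5/3$. For more than three generic lines in $\mathbb R^3$ it can be replaced for every $1<q<2$.

Genericity is needed. If a hyperplane $S_1$ is orthogonal to all the others, then (3) gives $r^+=hw_0r$. Starts sufficiently close to a non-optimal point lying on $S_1$ alone then jam for every $q\in[1,2)$.

The isolated exponent also affects its neighbours. A finite orbit segment avoiding $\Sigma$ depends continuously on $q$. In the example of section 3.3, a stopping rule with a fixed tolerance on the step length therefore stops away from the minimum for all $q$ in an interval around $5/3$.

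For hyperplanes with $N\ge4$ we have proved that $[1,3/2]\cup\{5/3\}$ is bad, but not that the other exponents are safe. Whether tangencies of higher order produce further bad exponents remains open.
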